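# On instance-optimal confidence sets for convex supports

Claude

*Autonomous unpublished manuscript*

### Abstract

The convex hull $K_n$ of $n$ independent observations estimates their convex support $K\subset\mathbb R^d$ ($d\ge2$). Qi and Zarepour (2019) proposed resampling from $K_n$, and proved consistency for the Hausdorff distance for planar polygons and smooth sets when the resample is much smaller than the sample. We show that one resample of nearly full size, which the data themselves supply, gives a confidence set for $K$ with guaranteed coverage at finite sample sizes. The convex body $K$ is arbitrary. The density may be uniform, or unknown but within a known factor of a known integer power of an unknown concave function. For large $n$, at every such distribution, the Hausdorff diameter of the set is optimal up to a constant factor among all sets with the same guarantee, even those designed for that distribution. The factor tends to one whenever the Hausdorff distance between $K$ and $K_n$, divided by its median, tends to one in probability. For densities bounded above and below, this covers every body with a $C^2$ boundary. For polytopes with such densities, the factor tends to one among confidence sets that have $K_n$ as a member.

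*Keywords:* Convex hull; random polytopes; bootstrap; confidence set; adaptation

2010 Mathematics Subject Classification: Primary 62G15; Secondary 62G09; 60D05

## 1. Introduction

Let $S_n=\{X_i\}_{i=1}^n$ be independent and identically distributed (i.i.d.) points with distribution $F$. Suppose the support $K$ of $F$ is a convex body in $\mathbb R^d$, i.e. a compact convex set with nonempty interior. The random polytope $K_n=\operatorname{conv}(S_n)$ is the usual estimator of $K$, for instance of an animal's range or a production set. It lies inside $K$, so its user needs to know how much farther $K$ may extend. The answer is the Hausdorff distance $H(K,K_n)$. This distance cannot be observed, and even its order of magnitude depends on the unknown shape of $K$.

In this paper we construct an explicit confidence set for $K$ from the gap between $K_n$ and the sample points inside it. We work in a model $\mathcal P$ (Definition 3.1) that contains the uniform distribution on every convex body. It also allows unknown densities, which may vanish at the boundary. We prove the following.

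- The set is *honest*: it covers $K$ with probability at least $1-\alpha$ for every $n>d$ and every $F\in\mathcal P$ (Theorem 3.1).
- For large $n$ and every $F\in\mathcal P$, its diameter is at most a constant times that of any other honest set, with probability at least $1-\alpha-\varepsilon$ (Theorem 4.1). The constant depends only on the model, $\alpha$ and $\varepsilon$. The competitor may be designed with $F$ in mind.
- The constant becomes $1+o(1)$ whenever $H(K,K_n)$ divided by its median tends to one in probability. In that case the distance between the two outer convex layers of the sample, divided by $H(K,K_n)$, also tends to one (Corollary 4.1).

In the last case, then, ignorance of the boundary and of the density costs nothing to first order. The construction does need two known parameters, which limit how irregular the density can be. Its numerical constants are not optimized, and for smooth bodies our bound on the factor tends to one only at a logarithmic rate.

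We use the following notation. The closed unit ball is $B$, the volume of $A$ is $|A|$, and $F_A=F(\cdot\cap A)/F(A)$. The letter $u$ always denotes a unit vector, and $h_A(u)=\max_{x\in A}\langle x,u\rangle$. Put
$$\Delta(u)=h_K(u)-h_{K_n}(u),\qquad H_n=H(K,K_n)=\max_u\Delta(u).$$
The *cap* of direction $u$ and depth $t$, and its probability, are
$$K(u,t)=\{x\in K:\langle x,u\rangle\ge h_K(u)-t\},\qquad v(u,t)=F(K(u,t)).$$
A set is *empty* if it contains no sample point. A confidence set is a data-dependent, possibly randomized, family of convex bodies, and its diameter is taken in the metric $H$. The events concerning it are assumed measurable.

## 2. Preliminaries

We first recall earlier work. For the uniform distribution on a polygon, Bräker et al. (1998) found the limit law of $\sqrt n\,H_n$. For smooth planar sets, under regularity conditions on the curvature $\mathcal K$, they found a Gumbel limit, which implies
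$$\frac{H_n}{b_n}\xrightarrow{P}1,\qquad b_n=\left(\frac{\sqrt2\,|K|\max\sqrt{\mathcal K}}{8}\,\frac{\log n}{n}\right)^{2/3}.\tag{2.1}$$
Rates in higher dimensions are given by Dümbgen and Walther (1996). Brunel (2019) proved deviation inequalities and minimax bounds under the condition $v(u,t)\ge Lt^a$. His inequalities yield confidence sets when $L$ and $a$ are known. For related asymptotics see Prochno et al. (2024).

Qi and Zarepour (2019) draw $m$ points from $F_{K_n}$ and form their convex hull $K^*_{n,m}$. They show that $H(K_n,K^*_{n,m})$ reproduces the limit laws above if $m\log n/n\to0$ for polygons, and if $m=o(n^{2/3})$ for smooth sets. To pass from size $m$ to size $n$, one still needs to know which case holds. In the smooth case one also needs the curvature-dependent centering. Kneip et al. (2008) bootstrap a smooth convex frontier at one point. Fasy et al. (2014) obtain asymptotic Hausdorff confidence bounds for a manifold by subsampling.

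Honest confidence sets often cannot adapt to unknown regularity (Low (1997)), but shape constraints can restore adaptation. The closest results in spirit concern convex regression. Cai et al. (2013) gave intervals at a point that are optimal up to a constant for each function. Dümbgen (2003) found optimal constants for bands at twice differentiable functions. We know of no earlier confidence set for a convex support that is both honest over all convex bodies and of optimal size at each of them.

Several ideas below are borrowed.

- Extrapolation of an endpoint from spacings goes back to Robson and Whitlock (1964).
- Lemma 3.1 uses the exchangeability argument behind the identities of Efron (1965) and Buchta (2005), and behind conformal prediction (Vovk et al. (2005)).
- Our families of nearly disjoint caps are modeled on the cap coverings of Bárány and Larman (1988).
- Lower bounds from many disjoint perturbations are classical, and are used by both Dümbgen (2003) and Brunel (2019).

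We use John's theorem, which says that every convex body in $\mathbb R^D$ has an affine image lying between $B$ and $DB$. We also use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. (2005), Theorem 5.1), in the following form. Let $N(\Pi)$ be the number of sample points in $\Pi$, and let
$$\ell_n=4\log\bigl(32(2n+1)^{d+1}/\alpha\bigr).$$
With probability at least $1-\alpha/4$, every closed halfspace $\Pi$ satisfies
$$nF(\Pi)-N(\Pi)\le\sqrt{\ell_n\,nF(\Pi)},\qquad N(\Pi)-nF(\Pi)\le\sqrt{\ell_nN(\Pi)}.\tag{2.2}$$

In Section 3 we define the confidence set and prove its coverage. In Section 4 we prove its optimality. Section 5 treats smooth bodies and polytopes, and Appendix A contains the geometric lemmas.

## 3. A confidence set from one resample

### 3.1. The model

Fix $\alpha\in(0,1)$, a number $\rho\ge1$ and an integer $D\ge d$. Let $\pi:\mathbb R^D\to\mathbb R^d$ be the coordinate projection.

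**Definition 3.1.** The model $\mathcal P$ consists of the distributions of $\pi(\tilde X)$, where $\tilde X$ has a density $\tilde f$ that vanishes outside some convex body $\tilde K\subset\mathbb R^D$ and satisfies $\sup_{\tilde K}\tilde f\le\rho\inf_{\tilde K}\tilde f$.

For $D=d$ and $\rho=1$ these are the uniform distributions on convex bodies. For $D>d$, the model contains every density $f$ on a convex body $K$ with
$$g^{D-d}\le f\le\rho g^{D-d},$$
where $g\ge0$ is continuous and concave. To see this, take $\tilde K=\{(x,y):x\in K,\ \|y\|\le g(x)\}$. In particular, $f$ may be within a factor $\rho$ of a multiple of $\operatorname{dist}(x,\partial K)^\gamma$, for an unknown $\gamma\in[0,D-d]$.

We write $\tilde F$ for the law of $\tilde X$ and realize the sample as $X_i=\pi(\tilde X_i)$. The *lift* of a cap $A$ is $\tilde A=\tilde K\cap\pi^{-1}(A)$. It is a cap of $\tilde K$ with the same depth and probability. The function $v$ is continuous, and Lemma A.1 gives
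$$v(u,t)\le\rho\,(t/s)^Dv(u,s),\qquad 0<s\le t.\tag{3.1}$$

### 3.2. The bootstrapping scheme

Let $n>d$, and let $X_1^*,\dots,X_m^*$ be the sample points in the interior of $K_n$. Given $K_n$, they are i.i.d. with distribution $F_{K_n}$. Thus they form a resample in the sense of Qi and Zarepour (2019), which is available even when the density is unknown. Their convex hull $K^*_{n,m}$ is the second convex layer of the sample. If $F_{K_n}$ is known, the $m$ points can be redrawn without affecting any result below.

For $j\le m$ define
$$Q_j(u)=h_{K_n}(u)-\bigl(\text{the $j$th largest of }\langle X_1^*,u\rangle,\dots,\langle X_m^*,u\rangle\bigr),\qquad Q_j=\max_uQ_j(u).$$
Both are infinite for $j>m$. Notice that $Q_1=H(K_n,K^*_{n,m})$.

**Definition 3.2.** Let $k=\lceil\log_2(4/\alpha)\rceil$, $\theta_j=(4\rho k/j)^{1/D}$ and $J=\lceil2^{D+1}\rho\ell_n\rceil$. Put
$$r_n=\inf_{j>4\rho k}\frac{Q_k+\theta_jQ_j}{1-\theta_j},$$
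$$\hat K_n=\bigl\{x:\langle x,u\rangle\le h_{K_n}(u)+\min\{r_n,Q_J(u)\}\text{ for all }u\bigr\}.$$
The confidence set $\hat{\mathcal C}_n$ consists of all convex bodies $K'$ with $K_n\subset K'\subset\hat K_n$.

Its diameter is $R_n=H(\hat K_n,K_n)$, and $R_n\le r_n$. Also $Q_1\le r_n$. The terms $Q_J(u)$ are needed only for Example 5.2.

### 3.3. The coverage probability

The following inequality holds for any absolutely continuous $F$.

**Lemma 3.1.** *For every integer $q\ge1$,*
$$E\Bigl[F\bigl(\{x:\operatorname{dist}(x,K_n)>Q_q\}\bigr)^q\Bigr]\le\binom{n+q}{q}^{-1}.$$

*Proof.* Take $n+q$ i.i.d. points. For a set $I$ of $q$ indices, let $P_I$ be the convex hull of the other $n$ points, and let $Q^I$ be the value of $Q_q$ computed from them. Call $I$ *remote* if $\operatorname{dist}(X_i,P_I)>Q^I$ for all $i\in I$. The expectation in the lemma is the probability that a given $I$ is remote. By exchangeability, it suffices to show that at most one set is remote.

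Let $y(u)$ be the $(q+1)$th largest of all $n+q$ projections $\langle X_i,u\rangle$, and put $s_i=\max_u(\langle X_i,u\rangle-y(u))$. Suppose $I$ is remote. At most $q$ projections exceed $h_{P_I}(u)$. On the other hand, one vertex and $q$ interior points of $P_I$ have projections at least $h_{P_I}(u)-Q^I$. Hence
$$h_{P_I}(u)-Q^I\le y(u)\le h_{P_I}(u)\quad\text{for all }u.$$
It follows that $s_i\ge\operatorname{dist}(X_i,P_I)>Q^I$ for $i\in I$, whereas $s_i\le Q^I$ for $i\notin I$. So $I$ indexes the $q$ strictly largest scores $s_i$, which do not depend on $I$. □

Choose a direction $U$, as a measurable function of $K_n$, such that $\Delta(U)=H_n$. If $H_n>Q_q$, then the cap $K(U,H_n-Q_q)$, apart from its base, is at distance greater than $Q_q$ from $K_n$. Lemma 3.1 and Markov's inequality therefore give
$$P\bigl(n\,v(U,(H_n-Q_q)_+)>x\bigr)\le q!/x^q,\qquad x>0.\tag{3.2}$$

**Theorem 3.1.** *For every $n>d$ and $F\in\mathcal P$, we have $P(K\in\hat{\mathcal C}_n)\ge1-\alpha$.*

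*Proof.* The proof has three steps.

*Step 1: A lower bound for the probability of deeper caps.* For $j\le n$, let $A_j$ be the cap of direction $U$ with $F(A_j)=j/(4n)$. Suppose the points $X_i$, $i\in I$, are all interior to $K_n$. Then $K_n$ is the convex hull of the other points, so $A_j$ equals the corresponding cap computed from those points. That cap is independent of $\{X_i\}_{i\in I}$. Summing over sets $I$ of size $j$, we get
$$P(A_j\text{ contains at least $j$ resample points})\le\binom nj\Bigl(\frac j{4n}\Bigr)^j\le\Bigl(\frac e4\Bigr)^j.$$
The sum of these bounds over $j>4k$ is at most $2.13\,(0.214)^k\le2^{-k}$. The cap $K(U,H_n+Q_j)$ does contain $j$ resample points. So, outside an event of probability at most $2^{-k}$,
$$n\,v(U,H_n+Q_j)\ge j/4\quad\text{for all }4k<j\le m.\tag{3.3}$$

*Step 2: The radius $r_n$.* By (3.2), we have $n\,v(U,(H_n-Q_k)_+)\le k$ outside an event of probability at most $k!/k^k\le2^{1-k}$. Together with (3.1) and (3.3), this gives
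$$\Bigl(\frac{(H_n-Q_k)_+}{H_n+Q_j}\Bigr)^D\le\frac{4\rho k}{j}=\theta_j^D,\qquad 4\rho k<j\le m.$$
Rearranging yields $H_n\le r_n$. The exceptional probability is at most $3\cdot2^{-k}\le3\alpha/4$.

*Step 3: The directional bounds.* Assume (2.2) holds and $J\le m$. Caps of direction $u$ and depth less than $\Delta(u)$ are empty, so $n\,v(u,\Delta(u))\le\ell_n$. The cap of depth $\Delta(u)+Q_J(u)$ contains at least $J\ge4\ell_n$ points, so
$$n\,v(u,\Delta(u)+Q_J(u))\ge J/2\ge2^D\rho\ell_n.$$
Now (3.1) gives $\Delta(u)\le Q_J(u)$ for all $u$. This is trivial if $J>m$. Thus $K\subset\hat K_n$ with probability at least $1-\alpha$. □

## 4. The optimality of the confidence set

### 4.1. Notation

Let $t_n$ be a median of $H_n$. Define $\sigma=\sigma_n$ by
$$\min_uv(u,\sigma)=1/n,$$
and let $u_0$ attain the minimum. Thus $\sigma_n$ is the scale of the error in the worst *fixed* direction, while $t_n$ is the scale of the maximal error. Put $\kappa_n=\sigma_n/t_n$.

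Let $c_0=2^{-D}/\rho$. For $n>1/c_0$, Lemma A.1(b) implies
$$n\,v(u,t)\ge c_0\min\{n,t/\sigma\}\quad\text{for }t\ge\sigma\text{ and all }u,\tag{4.1}$$
$$n\,v(u_0,t)\le t/(c_0\sigma)\quad\text{for }t\le\sigma,\tag{4.2}$$
$$\operatorname{diam}K\le2n\sigma/c_0.\tag{4.3}$$
For (4.3), which is trivial if $\sigma>\frac12\operatorname{diam}K$, apply the lemma in the direction of a diameter with $s=\sigma$ and $t=\frac12\operatorname{diam}K$.

### 4.2. The problem

We compare $\hat{\mathcal C}_n$ with a very large class of competitors.

**Definition 4.1.** A confidence set $\mathcal C_n$ is *honest at $F$* if, for every closed halfspace $\Pi$ with $F(\Pi)\ge1/2$, it covers $K\cap\Pi$ with probability at least $1-\alpha$ when the sample is drawn from $F_\Pi$.

Each $F_\Pi$ belongs to $\mathcal P$, so a set that is honest over $\mathcal P$ is honest at every $F\in\mathcal P$. But the definition also admits competitors that know $F$ up to one cut by a hyperplane. Our main result is the following.

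**Theorem 4.1.** *For every $\varepsilon>0$ there is a constant $C=C(D,\rho,\alpha,\varepsilon)$ with the following properties. Let $n\ge C$, $F\in\mathcal P$ and $\delta_n=C\kappa_n^{1/(2D)}$. Then $\kappa_n\le C$, and:*

*(a) With probability at least $1-\varepsilon$, each of $H(K,K_n)$, $H(K_n,K^*_{n,m})$ and $r_n$ lies between $t_n/(1+\delta_n)$ and $(1+\delta_n)t_n$.*

*(b) Every $\mathcal C_n$ that is honest at $F$ satisfies*
$$P\bigl(\operatorname{diam}\mathcal C_n\ge t_n/(1+\delta_n)\bigr)\ge1-\alpha-\varepsilon.$$

*Consequently, for every such $\mathcal C_n$,*
$$P\bigl(\operatorname{diam}\hat{\mathcal C}_n\le(1+\delta_n)^2\operatorname{diam}\mathcal C_n\bigr)\ge1-\alpha-2\varepsilon.\tag{4.4}$$

The term $\alpha$ cannot be removed, since a competitor may report a single arbitrary body with probability $\alpha$.

**Corollary 4.1.** *Let $F\in\mathcal P$ be allowed to depend on $n$. Then $\kappa_n\to0$ if and only if $H_n/t_n\xrightarrow{P}1$. In this case*
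$$\frac{H(K_n,K^*_{n,m})}{H(K,K_n)}\xrightarrow{P}1,$$
*and, for any sets $\mathcal C_n$ honest at $F$ and any $\varepsilon>0$,*
$$\liminf_{n\to\infty}P\bigl(\operatorname{diam}\hat{\mathcal C}_n\le(1+\varepsilon)\operatorname{diam}\mathcal C_n\bigr)\ge1-\alpha.$$

The proofs identify one deterministic depth that controls all these quantities. Fix $\eta\le1/4$ with $1/\eta$ an integer. Until the end of the section, constants $c,C>0$ depend only on $D,\rho,\alpha,\eta$, and $n$ exceeds such a constant.

Call a finite list $A_1,\dots,A_p$ of caps of a common depth *admissible* if
$$F(A_i)\le1/2,\qquad F(A_i\cap A_j)\le\eta/n\quad(i\ne j).$$
Its *weight* is $\Sigma=\sum_i(1-F(A_i))^n$, the expected number of empty caps in the list. Let $\tau$ be the supremum of the depths at which some admissible list has weight greater than $1/\eta$, with $\sup\emptyset=0$. Reducing the depth preserves admissibility and increases the weight. Hence such a list exists at every depth in $(0,\tau)$ and at no depth above $\tau$. Clearly $\tau\le\operatorname{diam}K$.

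Take an admissible list with $\Sigma>1/\eta$, and let $Z$ be the number of its empty caps. For $i\ne j$,
$$1-F(A_i\cup A_j)\le(1-F(A_i))(1-F(A_j))(1+4\eta/n).$$
Therefore $\operatorname{var}(Z/\Sigma)\le1/\Sigma+e^{4\eta}-1\le9\eta$, and so
$$E|Z/\Sigma-1|\le3\sqrt\eta,\qquad P(Z=0)\le9\eta.\tag{4.5}$$

### 4.3. Lower bounds

**Proposition 4.1.** *There are constants $c,C$ such that $y=\max\{\tau-C\sigma,\,c\sigma\}$ satisfies*
$$P(\min\{H_n,Q_1\}\ge y)\ge1-10\eta,\qquad P(\operatorname{diam}\mathcal C_n\ge y)\ge1-\alpha-4\sqrt\eta,$$
*for every $\mathcal C_n$ that is honest at $F$.*

*Proof.* The two entries of the maximum are deterministic, so we may treat them separately. For the first we may assume $\tau>2\sigma$.

*Step 1: The distances $H_n$ and $Q_1$.* Applying (4.5) at depth $\tau-\sigma$ shows that $H_n\ge\tau-\sigma$ with probability at least $1-9\eta$. By (3.2) with $q=1$ and by (4.1), we have $H_n-Q_1\le\sigma/(c_0\eta)$ with probability at least $1-\eta$. This deals with the first entry.

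Let $T_1<T_2$ be the two smallest values of $h_K(u_0)-\langle X_i,u_0\rangle$. Then $v(u_0,T_1)$ and $v(u_0,T_2)$ are the two smallest of $n$ independent uniform variables, and their ratio is uniform. So, with probability at least $1-2\eta$,
$$n\,v(u_0,T_1)\ge\eta,\qquad v(u_0,T_1)\le(1-\eta)v(u_0,T_2).$$
On this event (4.2) gives $T_1\ge c_0\eta\sigma$, and Lemma A.1(a) gives $(T_2/T_1)^D\ge1+\eta/\rho$. Since $H_n\ge T_1$ and $Q_1\ge T_2-T_1$, both are at least $c\sigma$.

*Step 2: Removing one of many nearly disjoint caps.* For a cap $A_i=K(u_i,s)$ with $F(A_i)\le1/2$, put
$$\Pi_i=\{x:\langle x,u_i\rangle\le h_K(u_i)-s\},\qquad K^i=K\cap\Pi_i.$$
Given that $A_i$ is empty, the sample is drawn from $F_{\Pi_i}$. Honesty at $F$ therefore gives
$$P(A_i\text{ is empty},\ K^i\in\mathcal C_n)\ge(1-\alpha)(1-F(A_i))^n.\tag{4.6}$$

Take an admissible list of depth $s=\tau-\sigma$ with $\Sigma>1/\eta$. Let $Z'$ count the indices for which the event in (4.6) occurs. Since $Z'\le1+Z\,\mathbf 1(Z'\ge2)$, (4.5) and (4.6) imply
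$$1-\alpha\le EZ'/\Sigma\le\eta+P(Z'\ge2)+3\sqrt\eta.$$
For $i\ne j$, the cap $K(u_i,\sigma)\subset A_i$ has probability at least $1/n$, so it is not contained in $A_j$. Hence
$$h_{K^j}(u_i)\ge h_K(u_i)-\sigma,\qquad h_{K^i}(u_i)=h_K(u_i)-s.$$
Thus $\operatorname{diam}\mathcal C_n\ge\tau-2\sigma$ whenever $Z'\ge2$.

*Step 3: Removing one of many nested caps.* Now take $A_i=K(u_0,ic_0\eta^2\sigma)$ for $1\le i\le p=1/\eta$, and define $K^i$ and $Z'$ as before. By (4.2), $F(A_i)\le\eta/n$. So (4.6) gives $EZ'\ge p(1-\alpha-\eta)$. As $Z'\le1+p\,\mathbf 1(Z'\ge2)$, we get
$$P(Z'\ge2)\ge1-\alpha-2\eta.$$
The bodies $K^i$ are at mutual distance at least $c_0\eta^2\sigma$, which completes the proof. □

### 4.4. The upper bound

We must now show that every cap slightly deeper than $\tau$ contains many points interior to $K_n$. A constant-factor loss in the exponent of the failure probability would spoil the sharp constant. We therefore compare the union bound directly with the weight of an admissible list.

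**Proposition 4.2.** *There are constants $M\ge1$ and $C$ such that, with $s=\tau+M\sigma$,*
$$P\Bigl(\max\{H_n,r_n\}\le\bigl(1+C(\sigma/s)^{1/(2D)}\bigr)s\Bigr)\ge1-\eta.$$

*Proof.* Let $\beta=D/(D+1)$, and let $C_*=2C_0+2$, where $C_0$ is the constant of Lemma A.4. We shall take $M$ large, and then $n$ large. The constants in Steps 2 to 4 do not depend on $M$.

Put $L(u)=n\,v(u,s)$. By (4.3), $s/\sigma\le3n/c_0$ once $n\ge M$. Hence (4.1) gives
$$L(u)\ge\lambda:=\lfloor c_0^2s/(3\sigma)\rfloor\quad\text{for all }u.$$
Since $s/\sigma\ge M$, we can make $\lambda$ as large as we wish. Define
$$T=\bigl(1+c_0^{-1}C_*\lambda^{-1/(D+1)}\bigr)s.$$
We claim that, with probability at least $1-\eta$,
$$\text{every cap of depth }T\text{ contains more than }\sqrt{\lambda-1}\text{ resample points.}\tag{4.7}$$

*Step 1: Heavy directions.* Call $u$ *heavy* if $L(u)>\sqrt n$, and *light* otherwise. Apply Lemma A.3 to $\tilde K$. It gives at most $Cn^D$ convex sets such that the lift of each heavy cap $K(u,s)$ contains one of them, say $G$, with
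$$n\tilde F(G)\ge L(u)-1\ge\max\{\lambda,\sqrt n\}-1.$$
By Lemma A.4, the probability that (4.7) fails in some heavy direction is at most $Cn^De^{-\sqrt n/2}\le\eta/2$.

*Step 2: A greedy list of light caps.* Choose $u_1,u_2,\dots$ successively, and write $A_i=K(u_i,s)$. The direction $u_i$ minimizes $L$ over the compact set of light directions $u$ with
$$F(K(u,s)\cap A_j)\le\eta/n\quad\text{for all }j<i.$$
Stop when this set is void. At every stage the list is admissible, and its depth exceeds $\tau$. Also $(1-L/n)^n\ge e^{-L-1}$ for $L\le\sqrt n$. So the process stops, and
$$\sum_ie^{-L(u_i)}\le e/\eta.\tag{4.8}$$
Assign each light $u$ to the first $i$ with $F(K(u,s)\cap A_i)>\eta/n$. The direction $u$ was eligible when $u_i$ was chosen, so $L(u)\ge L(u_i)$.

*Step 3: Localization.* Fix $i$ and an integer $l$ with $\lfloor L(u_i)\rfloor\le l\le\sqrt n$. Let $\mathcal U_{il}$ be the set of light directions assigned to $i$ with $\lfloor L(u)\rfloor=l$. Put $l'=l+C_*l^\beta$. For large $M$ and $n$ we have
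$$l+1\le l'\le2l\le c_0n.$$
For $u\in\mathcal U_{il}$, let $G_u$ be the lift of the cap of direction $u$ and probability $l'/n$. This cap contains $K(u,s)$. It is contained in $K(u,T)$, because Lemma A.1(b) gives
$$n\,v(u,T)\ge\min\bigl\{c_0n,\ (1+C_*\lambda^{-1/(D+1)})\,l\bigr\}\ge l'.$$

The convex set $G_u\cap\tilde A_i$ has probability greater than $\eta/n$, so its volume is at least $\eta|G_u|/(2\rho l)$. By Lemma A.2, all the sets $G_u$, $u\in\mathcal U_{il}$, lie in the single convex body
$$E_{il}=\tilde K\cap\Bigl(\tilde A_i+\frac{2\rho Dl}{\eta}(\tilde A_i-\tilde A_i)\Bigr).$$
The same lemma gives $|E_{il}|\le Cl^D|\tilde A_i|$. Hence $n\tilde F(E_{il})\le Cl^{D+1}$.

*Step 4: The union bound.* Apply Lemma A.3 to $E_{il}$. It gives at most $Cl^{D(D+1)}$ convex sets such that each $G_u$ contains one of them, say $G$, with $l'-1\le n\tilde F(G)\le l'$. By Lemma A.4, the probability that (4.7) fails for some $u\in\mathcal U_{il}$ is at most
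$$Cl^{D(D+1)}\exp\{-l'+1+C_0(2l)^\beta\}\le C\exp\{-l-l^\beta\}.$$
Sum over $l\ge\lfloor L(u_i)\rfloor\ge\lambda$, and then over $i$ using (4.8). The total is at most $C\exp\{-\lambda^\beta\}$, which is at most $\eta/2$ for large $M$. This proves the claim.

*Step 5: Conclusion.* Let $j=\lceil\sqrt{\lambda-1}\,\rceil$. For large $M$ we have $\theta_j\le1/2$, and in particular $j>4\rho k$. On the event (4.7), $H_n\le T$ and $Q_k\le Q_j\le T$. Therefore
$$r_n\le\frac{1+\theta_j}{1-\theta_j}\,T\le\bigl(1+C\lambda^{-1/(2D)}\bigr)s.$$
Since $\lambda\ge cs/\sigma$, the proposition follows. □

### 4.5. Proofs of the main results

*Proof of Theorem 4.1.* Choose $\eta$ with $11\sqrt\eta\le\min\{\varepsilon,1/4\}$. Take $y$ and $s$ from Propositions 4.1 and 4.2. There is a constant $C_1$ with $y\ge\max\{s-C_1\sigma,\,c\sigma\}$. Use the first entry when $s\ge2C_1\sigma$ and the second otherwise. In both cases
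$$s/y\le1+C\sigma/s.$$

Put $\delta=C(\sigma/s)^{1/(2D)}$ with $C$ large, and recall that $\sigma\le s$ and $Q_1\le r_n$. With probability at least $1-11\eta$, the three variables $H_n$, $Q_1$ and $r_n$ lie in the interval $[s/(1+\delta),(1+\delta)s]$. As $11\eta<1/2$, the median $t_n$ lies in the same interval.

Since $\delta\le C$, the ratio $t_n/s$ is bounded above and below by constants. Hence $\kappa_n\le C$ and $(1+\delta)^2\le1+C\kappa_n^{1/(2D)}$, which proves (a). Part (b) follows from Proposition 4.1 and $y\ge t_n/(1+\delta)^2$. Finally, (4.4) follows from (a), (b) and $R_n\le r_n$. □

*Proof of Corollary 4.1.* If $\kappa_n\to0$, all the assertions follow from Theorem 4.1. Suppose instead that $\kappa_n$ stays away from zero along a subsequence. By (3.1), $n\,v(u_0,2t_n)$ is bounded along it. So $K(u_0,2t_n)$ is empty with probability bounded away from zero, and $H_n/t_n$ does not tend to one. □

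## 5. Two examples

In this section $F\in\mathcal P$ is fixed, except in Remark 5.1, and constants may depend on it. The same set $\hat{\mathcal C}_n$ is used in both examples.

**Example 5.1.** Suppose $\partial K$ is of class $C^2$. Suppose the density lies between two positive multiples of $\operatorname{dist}(x,\partial K)^\gamma$, where $\gamma\ge0$. Put $a=\gamma+(d+1)/2$.

Every boundary point lies in a ball of fixed radius contained in $K$. Hence $v(u,t)\ge ct^a$ for small $t$, and $\sigma_n\le Cn^{-1/a}$.

All principal curvatures are positive near a point of $K$ farthest from a given interior point. For small $t$, that part of the boundary carries at least $ct^{-(d-1)/2}$ disjoint caps of depth $t$, each of probability at most $Ct^a$. Take $t=(\epsilon\log n/n)^{1/a}$. The weight of this list is at least $ct^{-(d-1)/2}n^{-2C\epsilon}$, which tends to infinity if $\epsilon$ is small. Then (4.5), with $\eta=1/20$, gives $t_n\ge t$ for large $n$. Thus
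$$\kappa_n=O\bigl((\log n)^{-1/a}\bigr),$$
and Corollary 4.1 applies. We have not assumed that the curvature is positive everywhere, or that the density is continuous.

In the setting of (2.1) we have $t_n\sim b_n$. So $b_n$, including its constant, is asymptotically the smallest diameter that an honest confidence set can have. The set $\hat{\mathcal C}_n$ attains it without estimating the curvature.

**Example 5.2.** Suppose $K$ is a polytope and the density is bounded above and below on $K$. Theorem 4.1 gives optimality up to a constant, and here we can say more.

If $u$ is the outer normal of a facet, then $v(u,t)\ge ct$ for small $t$. Apply Lemma A.4 to the lift of the cap of direction $u$ and probability $J^2/n$. With probability tending to one, $Q_J(u)\le CJ^2/n$ for all facet normals $u$. On that event $\hat K_n\subset K+CJ^2n^{-1}B$, so
$$R_n\le H_n+C(\log n)^2/n.$$
At a vertex there is a direction with $v(u,t)\le Ct^d$, so $n^{-1/d}/H_n$ is bounded in probability. Consequently
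$$R_n\le\bigl(1+O_P(n^{1/d-1}\log^2n)\bigr)H_n.$$
Any confidence set that has $K_n$ as a member has diameter at least $H_n$ whenever it covers $K$. Among such sets, $\hat{\mathcal C}_n$ is therefore optimal with constant one.

**Remark 5.1.** No honest radius can match $H_n$ to first order uniformly over all convex bodies. Let $d=2$, and let $\Gamma$ be the triangle with vertices $(0,0)$ and $(1,\pm1/n)$. Put $\Gamma'=\Gamma\cap\{x_1\ge b/\sqrt n\}$, where $b>0$ and $\alpha e^{b^2}<1$. Suppose a statistic $R$ satisfies $P(R<H(\Gamma,K_n))\le\alpha$ under the uniform distribution on $\Gamma$.

Under the uniform distribution on $\Gamma'$, the same event has probability at most $\alpha(1-b^2/n)^{-n}$, whose limit is less than one. The smallest first coordinate $\xi$ of the sample is then $O_P(n^{-1/2})$, and
$$H(\Gamma,K_n)\ge\xi,\qquad H(\Gamma',K_n)\le\xi-b/\sqrt n+O_P(1/n).$$
So, for some $c>0$, we have $R\ge(1+c)H(\Gamma',K_n)$ with probability bounded away from zero. We have not determined the best factor in (4.4) when $\kappa_n$ does not tend to zero.

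## Appendix A. Some lemmas

Here $F\in\mathcal P$, and constants depend only on $D$ and $\rho$. We repeatedly use that, within $\tilde K$, a ratio of probabilities and the corresponding ratio of volumes differ by a factor of at most $\rho$.

**Lemma A.1.** *Let $w$ be the width of $K$ in direction $u$, let $c_0=2^{-D}/\rho$, and let $0<s\le t$.*

*(a) We have $v(u,t)-v(u,s)\le\rho\bigl((t/s)^D-1\bigr)v(u,s)$. In particular, (3.1) holds.*

*(b) If $v(u,t)<c_0$, then $t\le w/2$. If $t\le w/2$, then*
$$v(u,t)\ge\Bigl(1+c_0\frac{t-s}{s}\Bigr)v(u,s)\ge c_0\frac ts\,v(u,s).$$

*Proof.* Shrink the lifted cap of depth $t$ by the factor $s/t$ towards a point of $\tilde K$ at depth zero. The image lies in the lifted cap of depth $s$. Comparing volumes gives (a).

By (3.1), $v(u,w/2)\ge c_0$, which is the first assertion of (b). Let $a(r)$ be the $(D-1)$-dimensional volume of the section of $\tilde K$ at depth $r$. Shrinking towards a point at depth $w$ shows that
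$$a(r')\ge\Bigl(\frac{w-r'}{w-r}\Bigr)^{D-1}a(r)\ge2^{1-D}a(r),\qquad r\le r'\le w/2.$$
So the average of $a$ over $[s,t]$ is at least $2^{1-D}$ times its average over $[0,s]$. This proves (b). □

**Lemma A.2.** *If $G\subset G'$ are convex bodies in $\mathbb R^D$ with $|G|\ge\delta|G'|$, then $G'\subset G+(D/\delta)(G-G)$. Moreover, for every convex body $G$ and every $x\ge1$,*
$$|G+x(G-G)|\le(3Dx)^D|G|.$$

*Proof.* Fix a direction $e$. Let $w,w'$ be the widths of $G,G'$ in this direction, and let $a$ be the largest volume of a section of $G'$ orthogonal to $e$. Then $|G|\le aw$. Taking the two cones over the largest section gives $|G'|\ge aw'/D$. Hence $w'\le Dw/\delta$, and
$$h_{G'}(e)\le h_G(e)+w'\le h_G(e)+(D/\delta)h_{G-G}(e).$$
This proves the inclusion. For the volume bound, assume by John's theorem that $B\subset G\subset DB$. Then $G+x(G-G)\subset3DxB$. □

**Lemma A.3.** *Let $E\subset\tilde K$ be a convex body with $n\tilde F(E)\le N$, where $N\ge1$. There is a family of at most $CN^D$ compact convex sets such that, for every closed halfspace $\Pi$, some member $G$ satisfies*
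$$G\subset E\cap\Pi,\qquad\tilde F(G)\ge\tilde F(E\cap\Pi)-1/n.$$

*Proof.* After an affine change of coordinates, $B\subset E\subset DB$. It suffices to consider $\Pi=\{y:\langle y,e\rangle\ge z\}$ with $\|e\|=1$ and $|z|\le D$, provided we include the void set in the family.

For $\zeta\le1$, choose $e'$ from a fixed $(\zeta/D)$-net of the sphere with $\|e-e'\|\le\zeta/D$. Choose $z'\in\zeta\mathbb Z\cap[z+\zeta,z+2\zeta]$. The set $G=E\cap\{\langle y,e'\rangle\ge z'\}$ lies in $\Pi$ and contains $E\cap\{\langle y,e\rangle\ge z+3\zeta\}$. So $(E\cap\Pi)\setminus G$ lies in a slab of width $3\zeta$, and has probability at most $C\zeta N/n$. Take $\zeta=c/N$. There are at most $C\zeta^{-D}$ pairs $(e',z')$. □

**Lemma A.4.** *Let $n>d$ and $\beta=D/(D+1)$. Let $G\subset\tilde K$ be a nonrandom convex body with $L=n\tilde F(G)\ge1$. There is a constant $C_0$ such that*
$$P\bigl(\#\{i:\tilde X_i\in G,\ X_i\in\operatorname{int}K_n\}\le\sqrt L\bigr)\le\exp\{-L+C_0L^\beta\}.$$

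*Proof.* The convex set $V=\pi^{-1}(K_n)$ contains every $\tilde X_i$. If $\tilde X_i\notin\partial V$, then $X_i$ is interior to $K_n$.

After an affine change of coordinates, $B\subset G\subset DB$. Partition the space into cubes of side $\zeta=L^{-1/(D+1)}$. At most $C\zeta^{-D}=CL^\beta$ of them meet $G$. The cubes meeting $G\cap\partial V$ lie within distance $\sqrt D\,\zeta$ of the boundary of the convex set $V\cap DB$. By Steiner's formula and the monotonicity of intrinsic volumes, their total volume is at most $C\zeta$.

Remove these cubes from $G$. What remains belongs to a nonrandom family of at most $2^{CL^\beta}$ sets $W\subset G$, each with
$$L\ge n\tilde F(W)\ge L-C\zeta L=L-CL^\beta.$$
Every lifted point in the remaining set is counted in the lemma. For a fixed $W$, the number $N_W$ of lifted points in $W$ is binomial, so
$$P(N_W\le\sqrt L)\le L^{\sqrt L}\,E\,L^{-N_W}\le\exp\{\sqrt L\log L+1-L+CL^\beta\}.$$
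Since $\beta\ge2/3$, we have $\sqrt L\log L+1\le CL^\beta$. A union bound over $W$ completes the proof. □
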